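# NEWTON'S METHOD UNDER THE GAMMA-CONDITION: A CRITERION FOR ARBITRARY BANACH SPACES THAT IS SHARP TO FIRST ORDER AS γ₀/γ → 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method for an operator between arbitrary Banach spaces that satisfies Wang's gamma-condition with constant $\gamma$ and the center-gamma condition with constant $\gamma_0<\gamma$. If $\beta$ bounds the first step, the method converges quadratically whenever
$$\beta\gamma_0\le 3-2\sqrt2-C(1-\gamma_0/\gamma)^p,\qquad p=\frac{\log 4}{\log(8/3)}=1.413\ldots,$$
where $C$ is an absolute constant. A solution need not exist when $\beta\gamma_0>3-2\sqrt2$, so this determines the optimal convergence threshold to first order as $\gamma_0/\gamma\to1$. The usual majorizing sequences lose a term of order $1-\gamma_0/\gamma$. Hence, for $\gamma_0/\gamma$ sufficiently close to 1, our criterion is strictly weaker than every criterion obtainable from them. Analogous results hold for Kantorovich's theorem and for majorants whose second derivative is positive, nondecreasing and Lipschitz.

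## 1. Introduction

Let $X$ and $Y$ be real or complex Banach spaces, and let $F$ be a Fréchet-differentiable operator from an open subset of $X$ into $Y$. We ask when a solution $x^*$ of

$$F(x)=0\tag{1.1}$$

can be computed by Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0).\tag{1.2}$$

Throughout, $F'(x_0)$ has a bounded inverse and $\|F'(x_0)^{-1}F(x_0)\|\le\beta$. Open and closed balls are written $U(x,r)$ and $\overline U(x,r)$. The results closest to ours fall into two groups.

*Lipschitz case.* Let $\ell$ be a Lipschitz constant of $F'(x_0)^{-1}F'$. Kantorovich's criterion [9] is $\ell\beta\le1/2$. It can be weakened if one also knows a constant $\ell_0\le\ell$ with

$$\|F'(x_0)^{-1}[F'(x)-F'(x_0)]\|\le\ell_0\|x-x_0\|.\tag{1.3}$$

Argyros and Hilout [3] obtained the criterion

$$\tfrac18\Big(4\ell_0+\sqrt{\ell_0\ell}+\sqrt{\ell_0\ell+8\ell_0^2}\Big)\beta\le\tfrac12 .\tag{1.4}$$

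For $\ell=(1+\eta)\ell_0$ this reads $\ell_0\beta\le\frac12-\frac{\eta}{24}+O(\eta^2)$. Other criteria use (1.3) alone [6], [8], at the price of a bound on $\ell_0\beta$ well below $1/2$. Still others use additional constants measured on smaller sets [2].

*Gamma case.* Smale's point estimates [11] led Wang [12], [13] to the gamma-condition, which we write as

$$\|F'(x_0)^{-1}[F'(x)-F'(y)]\|\le\frac{2\gamma\,\|x-y\|}{(1-\gamma r)^3}\qquad(x,y\in\overline U(x_0,r)).\tag{1.5}$$

For twice differentiable $F$ this is the familiar bound $\|F'(x_0)^{-1}F''(x)\|\le2\gamma(1-\gamma\|x-x_0\|)^{-3}$. The corresponding criterion is $\beta\gamma\le3-2\sqrt2$. Argyros [1] added the center-gamma condition

$$\|F'(x_0)^{-1}[F'(x)-F'(x_0)]\|\le\frac1{(1-\gamma_0\|x-x_0\|)^2}-1,\qquad\gamma_0=a\gamma,\quad 0<a\le1,\tag{1.6}$$

and used it to admit larger values of $\beta\gamma$ [1, Theorem 3.7]. Magreñán and Argyros [10] pursued this idea further within Wang's theory.

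Conditions (1.5) and (1.6) cannot guarantee a solution if $\beta\gamma_0>3-2\sqrt2$. The question is how closely a convergence criterion can approach this bound. We prove that, in every Banach space, Newton's method converges if $a<1$ and

$$\beta\gamma_0\le3-2\sqrt2-C(1-a)^p,\qquad p=\frac{\log4}{\log(8/3)}=1.413\ldots\tag{1.7}$$

Thus, to first order in $1-a$, the center constant $\gamma_0$ replaces $\gamma$ in Wang's criterion. The majorizing sequences of [1] and [3] cannot give this, however precisely their convergence is analyzed (Proposition 3.2).

The improvement concerns $a$ close to 1, since the absolute constant $C$ is large. Also, we assume the gamma-condition itself, whereas [1] assumes only the Taylor remainder estimate that follows from it (see Remark 3.6).

A majorizing sequence bounds $\|x_n-x_0\|$ by the length of the polygon $x_0,x_1,\dots,x_n$, so an overestimate made at an early step is never recovered. We instead join $x_0$ to $x_n$ by a new curve for each $n$. These curves are the quasilinearization iterates, in the sense of Bellman and Kalaba [4], of the differential equation $\dot y=-F'(x_0)^{-1}F(y)$. The new ingredient is an estimate of their lengths in which the effect of the early steps decays geometrically.

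## 2. Majorant functions and curves for Newton's method

We begin with the scalar functions used in the proof. Let $L$ be a positive, continuous, nondecreasing function on $[0,\rho]$ with $\int_0^\rho L=1$. Set

$$m(r)=\int_r^\rho L,\qquad\varphi(r)=\int_r^\rho m,\qquad b=\varphi(0),\qquad L_*=L(\rho).$$

Then $m(0)=1$, and

$$m(r)\ge L(0)(\rho-r),\qquad 2L_*\varphi(r)\ge m(r)^2.\tag{2.1}$$

We call $L$ *admissible* if, in addition, there is $\lambda\ge0$ such that

$$L_*-L(r)\le\lambda m(r)\qquad(0\le r\le\rho).\tag{2.2}$$

By (2.1), this holds whenever $L$ is Lipschitz. From now on an admissible $L$ and such a $\lambda$ are fixed.

Taylor's formula gives, for $r,s\in[0,\rho]$,

$$\varphi(s)=\varphi(r)-m(r)(s-r)+K(r,s)(s-r)^2,\tag{2.3}$$

where

$$K(r,s)=\int_0^1(1-\tau)L(r+\tau(s-r))\,d\tau.$$

The function $K$ is nondecreasing in each variable, and $L(0)/2\le K\le L_*/2$.

Put $M=54\lambda$ and define two weights on $[0,\rho)$ by

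$$P(r)=\frac{e^{Mr}}{m(r)^2},\qquad T(r)=\frac{2e^{Mr}}{m(r)^3}.$$

By (2.2) we have $Mm+3L\ge3L_*$. Hence

$$mT=2P,\qquad P'\ge LT,\qquad T'\ge6L_*P/m^2.\tag{2.4}$$

The factor $1/6$ in the next lemma determines the exponent $p$.

**LEMMA 2.1.** *There are $\theta_*\in(0,1]$ and $c\ge1$, depending only on $L$, with the following property. Let $0\le r<\rho$ and $s\ge0$, and put $\mu=m(r)$, $\Delta=s-r$. Suppose that*

$$0\le\theta\le\theta_*,\qquad0\le B\le\theta\mu^4,\qquad0\le\delta\le\theta\mu^2,$$

$$\Delta+BT(r)\ge0,\qquad v:=\varphi(r)-\delta-\mu\Delta+BP(r)\ge0.$$

*Then $s<\rho$, the ratio $u=m(s)/\mu$ is at most $2$, and, with $K=K(r,s)$,*

$$P(r)+2K\Delta T(r)+KBT(r)^2\le\frac{1+c\theta}{6}\,\big[3P(s)+T'(s)v\big].\tag{2.5}$$

*If $v=0$, then also*

$$\Delta\ge0,\qquad1-c\theta\le2u\le1+2\lambda\Delta+c\theta.\tag{2.6}$$

*Proof.* The constants in the symbols $O(\cdot)$ depend only on $L$. We have $BP(r)=O(\theta\mu^2)$ and $BT(r)=O(\theta\mu)$.

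If $\Delta<0$, then $|\Delta|\le BT(r)$, so $1\le u\le1+O(\theta)$. If $\Delta\ge0$, put $w=\min\{s,\rho\}$. Since $v\ge0$ and $L$ is nondecreasing,

$$-BP(r)\le\varphi(r)-\mu(w-r)=\int_w^\rho m-\int_r^w(\mu-m)\le\frac{m(w)^2-(\mu-m(w))^2}{2L(w)}.$$

Hence $2m(w)/\mu\ge1-O(\theta)$. For small $\theta_*$ this forces $w=s<\rho$. In both cases we therefore have, for small $\theta_*$,

$$2u\ge1-O(\theta),\qquad 1/3\le u\le2.\tag{2.7}$$

Let $\sigma=2\lambda\max\{\Delta,0\}$. From $\mu(1-u)=\int_r^sL$ and (2.2) we get, for either sign of $\Delta$,

$$2L_*\Delta/\mu\le2(1-u)+\sigma.\tag{2.8}$$

Set $V=u^2+2L_*v/\mu^2$, so that $V\ge1/9$. By (2.1) and (2.8),

$$V\ge u^2+2u-1-\sigma-O(\theta).\tag{2.9}$$

Denote the left side of (2.5) by $Q$. Then

$$Q/P(r)=1+4K\Delta/\mu+O(\theta)\le3-2u+\sigma+O(\theta).$$

For $\Delta\ge0$ the inequality follows from (2.8) and $K\le L_*/2$. For $\Delta<0$ it follows from $u\le1+O(\theta)$.

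Now consider the identity

$$u^2+2u-1-2u^4(3-2u)=(1-u)^2(2u-1)(2u^2+2u+1).$$

By (2.7), its right side is at least $-O(\theta)$. Since $u\le1$ whenever $\sigma>0$, we obtain

$$\frac{2u^4Q}{P(r)}\le u^2+2u-1+2\sigma+O(\theta)\le V+3\sigma+O(\theta)\le V\big(1+27\sigma+O(\theta)\big).$$

If $\Delta\ge0$, then $1+27\sigma=1+M\Delta\le e^{M\Delta}$. If $\Delta<0$, then $\sigma=0$ and $e^{-M\Delta}\le1+O(\theta)$. Thus

$$Q\le(1+O(\theta))\,\frac{P(r)e^{M\Delta}V}{2u^4}.$$

On the other hand, (2.4) gives

$$3P(s)+T'(s)v\ge\frac{3P(s)V}{u^2}=\frac{3P(r)e^{M\Delta}V}{u^4}.$$

This proves (2.5).

Finally, let $v=0$. By (2.1), $\mu\Delta\ge\varphi(r)-\delta\ge0$ provided that $\theta_*\le1/(2L_*)$. Also $V=u^2$, so the bounds on $u$ in (2.6) follow from (2.7) and (2.9). ∎

We state the hypotheses on $F$ with a radius-dependent Lipschitz constant, as in Zabrejko and Nguen [14].

**DEFINITION 2.2.** Let $\eta\ge0$. The operator $F$ satisfies the *$(L,\eta)$-conditions* if it is Fréchet-differentiable on $U(x_0,\rho)$ and, for all $r<\rho$ and $x,y\in\overline U(x_0,r)$,

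$$\|F'(x_0)^{-1}[F'(x)-F'(x_0)]\|\le\int_0^rL=1-m(r),\tag{2.10}$$

$$\|F'(x_0)^{-1}[F'(x)-F'(y)]\|\le(1+\eta)L(r)\|x-y\|.\tag{2.11}$$

For the rest of this section assume these conditions, and write $\kappa=1+\eta$. Replacing $F$ by $x\mapsto F'(x_0)^{-1}F(x_0+x)$, we may suppose that

$$Y=X,\qquad x_0=0,\qquad F'(0)=I.\tag{2.12}$$

For $\|x\|\le r<\rho$ and $\|y\|\le s<\rho$ we then have

$$\|F'(x)^{-1}\|\le\frac1{m(r)},\qquad\|F(y)-F(x)-F'(x)(y-x)\|\le\kappa K(r,s)\|y-x\|^2.\tag{2.13}$$

The first estimate is the Banach lemma. For the second, note that $\|x+\tau(y-x)\|\le r+\tau(s-r)$. Applying (2.11) to fine subdivisions of the segment gives

$$\|F'(x+\tau(y-x))-F'(x)\|\le\kappa\|y-x\|\int_0^\tau L(r+\tau'(s-r))\,d\tau',$$

and it remains to integrate over $\tau\in[0,1]$.

Below, a dot denotes differentiation with respect to $t\in[0,\infty)$, and $D^+$ is the upper right Dini derivative.

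**LEMMA 2.3.** *Let $y:[0,\infty)\to X$ and $r:[0,\infty)\to[0,\rho)$ be $C^1$, with $y(0)=0$, $r(0)=0$ and $\|\dot y\|\le\dot r$. Let $z$ solve the linear equation*

$$\dot z=-F(y)-F'(y)(z-y),\qquad z(0)=0,$$

*and put $h=z-y$. Then*

$$D^+\|h\|\le-m(r)\|h\|+\|F(y)+\dot y\|,\tag{2.14}$$

$$D^+\|\dot z\|\le-m(r)\|\dot z\|+\kappa L(r)\,\dot r\,\|h\|.\tag{2.15}$$

*Proof.* Since $\|y\|\le r$, condition (2.10) gives $\|I-\tau F'(y)\|\le1-\tau m(r)$ for $0\le\tau\le1$. Together with $\dot h=-F'(y)h-(F(y)+\dot y)$, this yields (2.14).

Let the subscript $\tau$ indicate values at time $t+\tau$. Then

$$\dot z_\tau-\dot z=-[F(y_\tau)-F(y)]-F'(y)(h_\tau-h)-[F'(y_\tau)-F'(y)]h_\tau .$$

The first two terms add up to $-\tau F'(y)\dot z+o(\tau)$. By (2.11), the third has norm at most $\kappa L(r_\tau)(r_\tau-r)\|h_\tau\|$. This gives (2.15). ∎

We shall combine these inequalities with the elementary comparison principle. If $f$ is continuous, $g$ is $C^1$, $k$ is continuous, and

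$$D^+f\le-kf+q,\qquad\dot g\ge-kg+q,\qquad f(0)\le g(0),$$

then $f\le g$.

The last lemma is the classical majorant argument [7], [9], [14], started at a point other than $x_0$.

**LEMMA 2.4.** *Suppose that $\|z_0\|\le r<\rho$ and*

$$\zeta:=\varphi(r)-\|F(z_0)\|-\eta\,m(r)(\rho-r)>0.$$

*Then there is $s^*\in[r,\rho)$ with $m(s^*)\ge\zeta/(\rho-r)$ such that the Newton sequence $\{z_k\}$ starting at $z_0$ is well defined and remains in $\overline U(0,s^*)$. It converges to a zero $x^*$ of $F$, and $\|z_k-x^*\|\le2^{-k}(\rho-r)$.*

*Proof.* On $[r,\rho]$ define

$$\psi(s)=\|F(z_0)\|-m(r)(s-r)+\kappa K(r,s)(s-r)^2.$$

By (2.3), $\psi''=\kappa L$, $-\psi'\le m$ and $\psi(\rho)\le-\zeta$. Since $\psi(r)\ge0$, the function $\psi$ has exactly one zero $s^*\in[r,\rho)$. Convexity gives

$$m(s^*)\ge-\psi'(s^*)\ge\zeta/(\rho-r).$$

The Newton sequence $\{s_k\}$ for $\psi$ with $s_0=r$ is nondecreasing and tends to $s^*$. As $-\psi'$ is concave and positive on $[r,s^*]$, we have $\psi(s_k)\ge-\frac12\psi'(s_k)(s^*-s_k)$. Hence $s^*-s_k\le2^{-k}(\rho-r)$.

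If $\|z_k\|\le s_k$ and $\|F(z_k)\|\le\psi(s_k)$, then (2.13) gives

$$\|z_{k+1}-z_k\|\le s_{k+1}-s_k,\qquad\|F(z_{k+1})\|\le\kappa K(s_k,s_{k+1})(s_{k+1}-s_k)^2=\psi(s_{k+1}).$$

The assertions follow by induction and passage to the limit. ∎

## 3. Semilocal convergence analysis

We first prove the result for a general majorant. The exponent $p$ is that of (1.7).

**THEOREM 3.1.** *For every admissible $L$ there are constants $C,C'>0$, depending only on $L$, with the following property. Let $X,Y$ be any Banach spaces, let $F$ satisfy the $(L,\eta)$-conditions with $\eta>0$, and suppose that*

$$\beta\le b-C\eta^p.\tag{3.1}$$

*Then the sequence (1.2) is well defined, remains in $U(x_0,\rho)$, and converges to a solution $x^*$ of (1.1), which is unique in that ball. Moreover, for all $n\ge0$,*

$$\|x_n-x^*\|\le C'2^{-n},\qquad\|x_{n+1}-x^*\|\le\frac{C'}{\sqrt{b-\beta}}\,\|x_n-x^*\|^2.\tag{3.2}$$

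*Proof.* We use the normalization (2.12).

*Step 1: constants.* With $\theta_*$ and $c$ from Lemma 2.1, define

$$\varepsilon=\min\Big\{\theta_*,\frac1{4c}\Big\},\qquad H=\Big(\frac1{L(0)}+2e^{M\rho}\Big)e^{2\lambda\rho+1},\qquad S=\max\{b,\ 16L_*b^2,\ 1024L_*^3H^4\},$$

$$\eta_0=\frac{\varepsilon}{200Se^{M\rho}+8H^2},\qquad C=(1+b)\eta_0^{-p}.$$

Increasing $\eta$ preserves (2.11), so we may assume equality in (3.1). Since $\beta\ge0$, we have $\eta<\eta_0<1$. Let $N\ge0$ be the largest integer with

$$\eta(8/3)^N\le\eta_0,\tag{3.3}$$

and put

$$\delta=\varepsilon4^{-N-1},\qquad\theta_n=\varepsilon2^{n-N}\quad(0\le n\le N),\qquad\Theta_n=\sum_{j<n}\theta_j .$$

Then $c\Theta_n\le1/2$ for $n\le N+1$. The definition of $p$ gives $4^{-N-1}<(\eta/\eta_0)^p\le4^{-N}$, and so

$$\delta\le b-\beta\le(1+b)4^{-N}.\tag{3.4}$$

Define numbers $A_n,B_n$ for $0\le n\le N+1$ by

$$A_0=0,\qquad B_n=A_n+S\eta16^{-n},\qquad A_{n+1}=\frac{1+c\theta_n}{6}B_n.$$

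They satisfy

$$A_n\le B_n\le6^{-n}e^{1/2}S\eta\sum_{j\ge0}(3/8)^j\le3S\eta6^{-n}.\tag{3.5}$$

*Step 2: curves and their majorants.* Start with $y_0\equiv0$, $r_0\equiv0$ and $d_0(t)=(b-\delta)(1-e^{-t})$. Define curves $y_n$ in $X$ and real functions $r_n,d_n$ by the following linear equations, all with initial value zero:

$$\dot y_{n+1}=-F(y_n)-F'(y_n)(y_{n+1}-y_n),\tag{3.6}$$

$$\dot r_{n+1}=\varphi(r_n)-\delta-m(r_n)(r_{n+1}-r_n)+B_nP(r_n),\tag{3.7}$$

$$\dot d_{n+1}=-m(r_{n+1})d_{n+1}+\kappa K(r_n,r_{n+1})d_n^2.\tag{3.8}$$

A bar denotes the limit as $t\to\infty$. We claim that for $0\le n\le N+1$:

- **(a)** $\|\dot y_n\|\le\dot r_n$, $\bar r_n<\rho$, the iterate $x_n$ is defined, and $\bar y_n=x_n$;
- **(b)** $1-c\Theta_n\le2^nm(\bar r_n)\le\exp(2\lambda\bar r_n+c\Theta_n)$;
- **(c)** $d_n$ is nondecreasing, and $\|y_{n+1}-y_n\|\le d_n\le r_{n+1}-r_n+A_nT(r_n)$;
- **(d)** $m(r_n)^3d_n\le S16^{-n}$.

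Once (a) holds up to index $n$, the functions $y_{n+1}$, $r_{n+1}$ and $d_n$ exist on $[0,\infty)$. For $n=0$ the claim follows from

$$y_1=-(1-e^{-t})F(0),\qquad r_1=(b-\delta+B_0)(1-e^{-t}),$$

and (3.4). Assume the claim for all indices up to some $n\le N$.

*Step 3: proof of (a) and (b) for $n+1$.* Write $\Delta=r_{n+1}-r_n$. By (c), (d) and $T\ge m^{-3}$,

$$0\le\kappa d_n=d_n+\eta d_n\le\Delta+B_nT(r_n).\tag{3.9}$$

Differentiating (3.7), and using $P'\ge LT$ and (3.9), we get

$$\ddot r_{n+1}+m(r_n)\dot r_{n+1}=\dot r_n\big[L(r_n)\Delta+B_nP'(r_n)\big]\ge\kappa L(r_n)\dot r_nd_n .$$

Also $\|\dot y_{n+1}(0)\|\le\beta\le\dot r_{n+1}(0)$. Comparison with (2.15) gives

$$\|\dot y_{n+1}\|\le\dot r_{n+1}.$$

In particular, $r_{n+1}$ is nonnegative and nondecreasing. The coefficients of the linear equation (3.7) converge as $t\to\infty$, and $m(\bar r_n)>0$. Therefore $\bar r_{n+1}$ is finite and $\dot r_{n+1}\to0$.

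By (b), $m(r_n)\ge2^{-n-1}$. Hence (3.3) and (3.5) give

$$\frac{B_n}{m(r_n)^4}\le48S\eta(8/3)^n\le\theta_n,\qquad\frac{\delta}{m(r_n)^2}\le\varepsilon4^{n-N}\le\theta_n.\tag{3.10}$$

Thus Lemma 2.1 applies at every $t\in[0,\infty]$, with

$$r=r_n,\qquad s=r_{n+1},\qquad B=B_n,\qquad\theta=\theta_n,\qquad v=\dot r_{n+1}.$$

At $t=\infty$ we have $v=0$. The lemma gives $\bar r_n\le\bar r_{n+1}<\rho$, and (2.6) gives (b) for $n+1$.

The curve $y_{n+1}$ has finite length, so it has a limit. By (3.6) its derivative also has a limit, which must be zero. Hence

$$F(x_n)+F'(x_n)(\bar y_{n+1}-x_n)=0.$$

Since $F'(x_n)$ is invertible, $\bar y_{n+1}=x_{n+1}$. This completes (a).

We record a further consequence. For $j\le n$, statements (b) and (c), together with (2.1) and (3.10) at index $j$, give

$$d_j\le\bar d_j\le\rho-\bar r_j+B_jT(\bar r_j)\le\Big(\frac1{L(0)}+2e^{M\rho}\Big)m(\bar r_j)\le H2^{-j}.\tag{3.11}$$

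*Step 4: proof of (c) and (d) for $n+1$.* Write $K=K(r_n,r_{n+1})$. By (3.6) and (2.13),

$$\|F(y_{n+1})+\dot y_{n+1}\|\le\kappa Kd_n^2.$$

Comparing (2.14) with (3.8), we obtain $\|y_{n+2}-y_{n+1}\|\le d_{n+1}$.

The function $\kappa Kd_n^2/m(r_{n+1})$ is nondecreasing. Its value at any $t_0$ is therefore a constant supersolution of (3.8) on $[0,t_0]$. Since $\kappa\le2$, it follows that

$$m(r_{n+1})d_{n+1}\le\kappa Kd_n^2\le L_*d_n^2.\tag{3.12}$$

By (3.8), the first inequality says that $d_{n+1}$ is nondecreasing.

For the remaining part of (c), observe that (2.3) and (3.7) give

$$\varphi(r_{n+1})-\delta-\dot r_{n+1}=K\Delta^2-B_nP(r_n).$$

Multiply (2.5) by $B_n$, add this identity, and use (3.9). The result, valid also at $t=\infty$, is

$$\begin{aligned}\kappa Kd_n^2&\le K\big(\Delta+B_nT(r_n)\big)^2\\&\le\varphi(r_{n+1})-\delta-\dot r_{n+1}+A_{n+1}\big[3P(r_{n+1})+T'(r_{n+1})\dot r_{n+1}\big].\end{aligned}\tag{3.13}$$

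Let $g=r_{n+2}-r_{n+1}+A_{n+1}T(r_{n+1})$. By (3.7) and $mT=2P$,

$$\begin{aligned}\dot g+m(r_{n+1})g={}&\varphi(r_{n+1})-\delta-\dot r_{n+1}\\&+(B_{n+1}+2A_{n+1})P(r_{n+1})+A_{n+1}T'(r_{n+1})\dot r_{n+1}.\end{aligned}$$

Since $B_{n+1}\ge A_{n+1}$, (3.13) shows that $g$ is a supersolution of (3.8). As $g(0)\ge0$, we get $d_{n+1}\le g$, which completes (c).

If $n=0$, statement (d) for $n+1$ follows from (3.12), $m\le1$ and $d_0\le b$. If $n\ge1$, use (3.12) twice, together with (3.11) and the bound $m(r_{n+1})\le2m(r_n)$ from Lemma 2.1:

$$m(r_{n+1})^3d_{n+1}\le4L_*\big(m(r_n)d_n\big)^2\le4L_*^3d_{n-1}^4\le S16^{-n-1}.$$

The induction is complete.

*Step 5: the remaining iterates.* Put $r=\bar r_{N+1}$. By (a), (b) and (2.1),

$$\|x_{N+1}\|\le r,\qquad2^{-N-2}\le m(r)\le H2^{-N-1},\qquad\rho-r\le H2^{-N-1}.$$

From (2.13), and (3.13) with $n=N$ and $t=\infty$, we get

$$\|F(x_{N+1})\|\le\varphi(r)-\delta+3A_{N+1}P(r).$$

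By (3.3) and (3.5),

$$3A_{N+1}P(r)+\eta\,m(r)(\rho-r)\le\big(24Se^{M\rho}+H^2\big)\eta(8/3)^N4^{-N}\le\delta/2.$$

Lemma 2.4 therefore applies to $z_0=x_{N+1}$, with $\zeta\ge\delta/2$. The whole Newton sequence is well defined and converges to a zero $x^*$. Since $\bar r_0\le\dots\le\bar r_{N+1}$, it stays in $\overline U(0,s^*)$. By (3.4),

$$m(s^*)\ge\frac{\varepsilon}{4H}2^{-N}\ge\frac{\varepsilon}{4H}\sqrt{\frac{b-\beta}{1+b}}.$$

For $n\ge N+1$, Lemma 2.4 gives $\|x_n-x^*\|\le H2^{-n}$. For $n\le N$, (c) and (3.11) give $\|x_{n+1}-x_n\|\le H2^{-n}$. Hence $\|x_n-x^*\|\le2H2^{-n}$ for all $n$. Moreover, (2.13) and the identity

$$F'(x_n)(x_{n+1}-x^*)=F(x^*)-F(x_n)-F'(x_n)(x^*-x_n)$$

give $\|x_{n+1}-x^*\|\le L_*\|x_n-x^*\|^2/m(s^*)$. This proves (3.2).

Finally, by (2.10), the map $x\mapsto x-F(x)$ has Lipschitz constant less than 1 on each ball $\overline U(0,s)$ with $s<\rho$. So $F$ has no other zero in $U(0,\rho)$. ∎

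The next result shows that $b$ cannot be increased, and that the usual majorizing sequences cannot reach (3.1). In part (ii) the first remainder is estimated with the center constant, as in [3].

**PROPOSITION 3.2.** (i) *For every $\beta>b$ there is a real function that satisfies the $(L,0)$-conditions, has $|F'(x_0)^{-1}F(x_0)|=\beta$, and is bounded away from zero on $U(x_0,\rho)$.*

(ii) *Let $\eta\ge0$, and let $\{s_n\}$ be a nondecreasing sequence in $[0,\rho)$ with $s_0=0$ and $s_1=\beta$. Put $\Delta_n=s_{n+1}-s_n$, and suppose that*

$$m(s_1)\Delta_1\ge K(s_0,s_1)\Delta_0^2,\qquad m(s_{n+1})\Delta_{n+1}\ge(1+\eta)K(s_n,s_{n+1})\Delta_n^2\quad(n\ge1).\tag{3.14}$$

*Then*

$$\beta\le b-\tfrac18L(0)^3\beta^4\,\eta.\tag{3.15}$$

*Proof.* (i) Take $x_0=0$ and $F(x)=-\beta+\int_0^xm(|s|)\,ds$. Then $F\le b-\beta<0$ on $(-\rho,\rho)$.

(ii) Put $\xi_n=m(s_n)\Delta_n-\varphi(s_n)$. Then $\xi_0=\beta-b$, and (2.3) gives

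$$\xi_{n+1}-\xi_n=m(s_{n+1})\Delta_{n+1}-K(s_n,s_{n+1})\Delta_n^2\ge0.$$

Since $\Delta_1\ge L(0)\beta^2/2$, we have $\xi_2-\xi_1\ge\eta L(0)^3\beta^4/8$. Since $\Delta_n\to0$ and $\varphi\ge0$, we have $\lim\xi_n\le0$. This proves (3.15). ∎

We now return to the two settings of the introduction.

**CASE 1: the gamma-condition.** As in [1], put

$$\gamma_1=\min\Big\{\frac1\gamma,\ \Big(1-\frac1{\sqrt2}\Big)\frac1{\gamma_0}\Big\}.$$

**THEOREM 3.3.** *There are absolute constants $C,C'$ with the following property. Let $X,Y$ be any Banach spaces, and let $\gamma_0=a\gamma$ with $\gamma>0$ and $0<a<1$. Suppose that $F$ is Fréchet-differentiable on $U(x_0,\gamma_1)$, satisfies (1.6) there, and satisfies (1.5) for all $r<\gamma_1$. If*

$$\beta\gamma_0\le3-2\sqrt2-C(1-a)^p,\tag{3.16}$$

*then the sequence (1.2) is well defined, remains in $U(x_0,\gamma_1)$, and converges to a solution $x^*$ of (1.1), which is unique in that ball. Moreover, for all $n\ge0$,*

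$$\|x_n-x^*\|\le\frac{C'}{\gamma_0}2^{-n},\qquad\|x_{n+1}-x^*\|\le\frac{C'\gamma_0}{\sqrt{3-2\sqrt2-\beta\gamma_0}}\,\|x_n-x^*\|^2.$$

*Proof.* After multiplying the norm of $X$ by $\gamma_0$, we may assume that $\gamma_0=1$ and $\gamma=1/a$. Take

$$L(r)=\frac2{(1-r)^3},\qquad\rho=1-\frac1{\sqrt2}.$$

This $L$ is admissible, $m(r)=2-(1-r)^{-2}$, and $b=3-2\sqrt2$. Condition (1.6) gives (2.10).

If $C\ge1$, then (3.16) forces $a>1/2$, so $\gamma_1=\rho$. Condition (1.5) then gives (2.11) with

$$1+\eta=\frac1a\Big(\frac{1-\rho}{1-\rho/a}\Big)^3.$$

The right side is smooth on $[1/2,1]$ and equals 1 at $a=1$. Hence $0<\eta\le C_1(1-a)$ with an absolute constant $C_1$. For $C$ large enough, (3.16) implies (3.1), and Theorem 3.1 applies. ∎

Let $\alpha^*(a)$ be the optimal threshold for $\beta\gamma$. That is, $\alpha^*(a)$ is the supremum of the numbers $\alpha$ for which (1.5), (1.6) and $\beta\gamma\le\alpha$ guarantee, in all Banach spaces, that (1.2) remains in $U(x_0,\gamma_1)$ and converges to a solution. Theorem 3.3 and Proposition 3.2(i) give the following.

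**COROLLARY 3.4.** *For $1/2\le a<1$,*

$$0\le\frac{3-2\sqrt2}{a}-\alpha^*(a)\le2C(1-a)^p.$$

*In particular,*

$$\lim_{a\uparrow1}\frac{\alpha^*(a)-(3-2\sqrt2)}{1-a}=3-2\sqrt2.$$

**CASE 2: the Lipschitz condition.** Rescale the norm so that $\ell_0=1$, and take $L\equiv1$, $\rho=1$, $b=1/2$ in Theorem 3.1. We obtain:

**THEOREM 3.5.** *There is an absolute constant $C$ with the following property. Let $X,Y$ be any Banach spaces and $0<\ell_0<\ell$. Suppose that on $U(x_0,1/\ell_0)$ the operator $F$ is Fréchet-differentiable, $F'(x_0)^{-1}F'$ is $\ell$-Lipschitz, and (1.3) holds. If*

$$\ell_0\beta\le\tfrac12-C(\ell/\ell_0-1)^p,$$

*then the sequence (1.2) is well defined, remains in that ball, and converges quadratically to the unique solution of (1.1) in it.*

**REMARK 3.6.** (a) In Case 1,

$$K(r,s)=\frac{\gamma_0}{(1-\gamma_0r)^2(1-\gamma_0s)}.$$

The majorizing sequence behind [1, Theorem 3.7] uses the same expression with $\gamma$ in place of $\gamma_0$. If that sequence stays below $\gamma_1$, it satisfies (3.14) with $1+\eta=1/a$. The same is true if its first remainder is computed with $\gamma_0$. Hence any criterion that keeps either sequence below $\gamma_1$ implies

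$$\beta\gamma_0\le3-2\sqrt2-(1-a)(\beta\gamma_0)^4 .$$

Since $p>1$, for all $a$ sufficiently close to 1 this inequality implies (3.16), and the converse fails. In the same way, Theorem 3.5 strictly improves (1.4) when $\ell/\ell_0$ is sufficiently close to 1.

(b) Use the normalization (2.12), and let $R(x,y)=F(y)-F(x)-F'(x)(y-x)$. In place of (1.5), [1, Definition 3.2] assumes its consequence

$$\|R(x,y)\|\le\frac{\gamma\|y-x\|^2}{(1-\gamma\|x\|)^2(1-\gamma\|y\|)}.\tag{3.17}$$

If $X$ is a Hilbert space, the two assumptions are equivalent. To see this, take nearby points $x,z\in\overline U(0,r)$, their midpoint $w$, and any $h$ with $\|h\|=\|x-z\|/2$. Then

$$2[F'(x)-F'(z)]h=R(z,w+h)-R(z,w-h)-R(x,w+h)+R(x,w-h).$$

By (3.17) and the parallelogram law,

$$\|F'(x)-F'(z)\|\le\frac{2\gamma\|x-z\|}{(1-\gamma r-\gamma\|x-z\|)^3},$$

and subdividing segments gives (1.5). In a general Banach space this argument loses a factor 2, and we do not claim Theorem 3.3 under (3.17) in place of (1.5).

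(c) The constants have not been optimized, and we do not claim that $p$ is the best exponent. The sharpness proved here is that of the leading constant $3-2\sqrt2$ and of the first-order term in Corollary 3.4.
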